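# Isoperimetric Partitioning of a Randomly Weighted Grid: One Maximum Spanning Tree versus Their Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isoperimetric algorithm segments an image by solving a seeded Laplacian system and thresholding the solution. To save time, the system can be solved on a maximum spanning tree (MST), or on the union of all maximum spanning trees (UMST) after the weights have been rounded. In this article, we ask what these reductions do to noise. We answer for the $N\times N$ grid with independent weights uniform on $[1,2]$. If the weights are rounded to a fixed odd number $k\ge3$ of levels, the UMST has asymptotically only $1+1/k$ times as many edges as a tree. Yet, for a random seed, it orders all but a vanishing fraction of the vertex pairs as the original graph does. The MST of the unrounded weights misorders a positive fraction in expectation. Moreover, with high probability, every one of its subtrees misses the optimal isoperimetric ratio by a power of $N$, so no seed or threshold helps. For odd $3\le k\le N$, the expected approximation ratio on the UMST lies between two positive powers of $k$, up to constants. In this model the accuracy of the UMST is thus due to the rounding. The Power Watershed limit of the unrounded weights shares the loss of the tree.

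**Key words.** Isoperimetric Partitioning, Cheeger cut, Maximum Spanning Trees, Percolation, Homogenization.

**AMS subject classifications.** 60K35, 05C85, 35B27, 94A08

**1. Introduction.** In this article, we study two data reductions for the isoperimetric algorithm of Grady and Schwartz [8]. The algorithm grounds a seed, solves one linear system, and returns the best threshold of the solution. In [7], the system is solved on a MST of the image graph. In [6], Danda, Challa, Daya Sagar and Najman use the Power Watershed (PW) framework [15] to argue for the UMST instead. Their experiments show that the UMST preserves the ordering of the vertices far better than a MST does.

The two subgraphs differ only if there are ties among the weights. In [6], ties are obtained by rounding the weights to a precision $\epsilon$, a step presented as an implementation note. This leaves three questions. (i) How many edges does the rounding add? (ii) Can so few edges decide whether the solution has the right order? (iii) How does the quality of the cut depend on the precision? We answer them for the simplest model of a noisy region, a grid with independent weights and $\epsilon=1/k$.

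To our knowledge, neither reduction has been analysed on a random input. For the unreduced algorithm, Kwok, Lau and Lee [13] note a Cheeger-type guarantee with a logarithmic loss. The result closest to our lower bound is that of Aizenman, Burchard, Newman and Wilson [2], who prove that the branches of the planar random MST have dimension greater than one. By duality, this controls the cuts obtained by deleting one tree edge. A threshold deletes arbitrarily many, and our bound covers every connected subset, of the UMST as well as of the tree. We use the multiscale counting of Aizenman and Burchard [1] and the choking idea of [2]. On the positive side, Benjamini and Tassion [4] show that a few independent edges make a connected spanning subgraph of the lattice well connected at large scales. The extra edges of the UMST are not independent of the tree, and we use near-critical percolation [11, 12] and the classical method of correctors [10] instead.

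In section 2, we fix the model. In section 3, we count the edges of the UMST, identify its limiting order and bound its approximation ratio. In section 4, we prove the lower bounds. Section 5 relates the results to the experiments of [6], and section 6 lists open problems.

**Remark:** All proofs are given in the appendices.

**2. Isoperimetric Partitioning on a Random Grid.** Let $V=\{1,\dots,N\}^2$ with the 4-adjacency, where $N\ge2$, and let $n=N^2$. Each edge $e$ of $\mathbb Z^2$ carries an independent variable $\omega_e$, uniform on $[0,1)$. The *original graph* $G$ is the grid on $V$ with weights $1+\omega_e$. Its MST is denoted by $T$.

For an integer $k\ge1$, the *level* of $e$ is $\lfloor k\omega_e\rfloor$ and its rounded weight is $1+\lfloor k\omega_e\rfloor/k$. Let $U_k$ be the UMST of the rounded grid, with the rounded weights. Observe that $T$ is the MST of the rounded grid with ties broken at random. We set $U_\infty=T$, the level of $e$ being then $\omega_e$. Kruskal's algorithm gives two facts.

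- (U1) An edge is absent from $U_k$ if and only if its ends are joined by a path of edges of strictly higher level.
- (U2) Each component of the subgraph formed by the edges above a given level is connected in $U_k$.

A set is *connected in* $H$ if it induces a connected subgraph of $H$. Let $H$ be a connected spanning subgraph of the grid, with weights $w_e$, Laplacian $L_H$ and energy $\mathcal E_H(f)=\sum_{e\in H}w_e|\nabla f(e)|^2$. Here $\nabla f(e)$ is the difference of $f$ across $e$. The solution $x=x^{H,s}$ with seed $s$ is defined by

$$x_s=0,\qquad (L_Hx)_v=1\quad\text{for } v\ne s. \tag{1}$$

Each $v\neq s$ has a neighbour in $H$ with a smaller value. Hence every *threshold* $\{x\le t\}$ is connected in $H$ [8].

Cuts are always measured in the original graph:

$$h(S)=\frac{\sum_{e\in\partial S}(1+\omega_e)}{\min\{|S|,n-|S|\}},\qquad h_G=\min_{\emptyset\ne S\ne V}h(S).$$

A cut whose smaller side has $m$ vertices has at least $\sqrt m$ edges [5]. Comparing with a straight cut gives $1/N\le h_G\le6/N$. We use two measures of accuracy.

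- $\operatorname{loss}(H,s)$ is the least value of $h(S)/h_G$ over the nontrivial thresholds $S$ of $x^{H,s}$.
- $\operatorname{dis}(H)$ is the fraction of triples $(s,u,v)\in V^3$ for which $x^{H,s}_u-x^{H,s}_v$ and $x^{G,s}_u-x^{G,s}_v$ have different signs.

We need the following facts on bond percolation on $\mathbb Z^2$.

- (P1) At parameter $1/2$, a rectangle of fixed aspect ratio has an open crossing the long way with probability bounded below, and likewise a closed dual crossing. Increasing events are positively correlated. At every parameter, there is almost surely at most one infinite cluster [9].
- (P2) There is a constant $b$ such that, at parameter $1/2-\delta$ with $0<\delta\le1/6$, the origin is joined to distance $r$ with probability at most $\delta^{-b}\exp(-\delta^br)$. This is Kesten's power-law bound on the correlation length, together with exponential decay beyond that length [11, 12].

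Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**3. Solving the Problem on the UMST.** In this section $k\ge3$ is odd. This ensures that the critical value $1/2$ lies in the middle of a level. Let $\hat U_k$ be the subgraph of $\mathbb Z^2$ defined by rule (U1). The basic property of the UMST is that every missing edge has a short detour.

**Lemma 3.1.** *Let $k\ge3$ be odd.*

*(a) There is a random $\Lambda\ge1$ with $\mathbb E\Lambda^6\le k^C$ such that, with $H=U_k$, every $f:V\to\mathbb R$ satisfies*

$$\Big(\sum_{e\in G}|\nabla f(e)|^{3/2}\Big)^{2/3}\le\Lambda N^{1/3}\,\mathcal E_H(f)^{1/2}. \tag{2}$$

*(b) For fixed $k$, almost surely, for all large $N$, the graphs $U_k$ and $\hat U_k$ agree on the edges of $G$ at distance at least $\sqrt N$ from the border.*

Note that $H=G$ satisfies (2) with $\Lambda=2$, by Hölder's inequality.

**3.1. Number of Edges.** The size of the UMST can be predicted exactly.

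**Proposition 3.2.** *For fixed odd $k\ge3$, the number of edges of $U_k$ is almost surely $(1+1/k+o(1))\,n$ as $N\to\infty$.*

**3.2. Relative Ordering of the Solution.** Identify each vertex with a pixel of side $1/N$ in $\Omega=(0,1)^2$. Let $\Gamma$ be the mean-zero Neumann Green's function of $\Omega$, so that $-\Delta\Gamma(z,\cdot)=\delta_z-1$.

**Theorem 3.3.** *Fix an odd $k\ge3$, and let $H$ be $G$ or $U_k$. Let $s,u,v$ be the pixels containing independent uniform points $z,y,y'$ of $\Omega$. With probability tending to $1$ as $N\to\infty$,*

$$\operatorname{sign}\big(x^{H,s}_u-x^{H,s}_v\big)=\operatorname{sign}\big(\Gamma(z,y')-\Gamma(z,y)\big).$$

*In particular, $\mathbb E\operatorname{dis}(U_k)\to0$.*

Letting $k$ grow slowly enough with $N$, one obtains a UMST with $(1+o(1))n$ edges whose ordering is still asymptotically that of the original graph.

**3.3. Quality of the Cut.** The next bound does not depend on the size of the grid, and it covers all seeds at once.

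**Theorem 3.4.** *There is a constant $A$ such that, for all $N$ and all odd $k\ge3$,*

$$\mathbb E\max_s\operatorname{loss}(U_k,s)\le k^A.$$

*For the original graph, $\operatorname{loss}(G,s)\le C$ for every seed.*

**4. Going from UMST to MST.** We now show that both guarantees fail for the tree, and that the loss grows polynomially with the precision. The obstruction applies to any method that returns a connected part of the reduced graph.

**Theorem 4.1.** *There are constants $a,c>0$ with the following property. Let $k\in\{1,2,\dots,\infty\}$. With probability tending to $1$ as $N\to\infty$, uniformly in $k$, every set $\emptyset\ne S\ne V$ that is connected in $U_k$ satisfies*

$$h(S)\ge c\,\min\{k,N\}^a\,h_G.$$

Recall that the PW framework raises all weights to a power $p\to\infty$. Denote by $G^{(p)}$ the exponentiated original graph.

**Corollary 4.2.** *(a) For large $N$ and odd $3\le k\le N$,*

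$$c\,k^a\le\mathbb E\min_s\operatorname{loss}(U_k,s)\le\mathbb E\max_s\operatorname{loss}(U_k,s)\le k^A.$$

*(b) With probability tending to $1$, every seed satisfies $\operatorname{loss}(T,s)\ge cN^a$. It also satisfies $\operatorname{loss}(G^{(p)},s)\ge cN^a$ for all $p$ beyond a value depending on the weights.*

Finally, the tree orders nearby vertices by what is essentially a coin toss.

**Theorem 4.3.** *If $u$ is at distance at least $\rho$ from the seed $s$ and from the border, then for every $v\ne u$,*

$$\max\Big\{\mathbb P\big(x^{T,s}_u>x^{T,s}_v\big),\ \mathbb P\big(x^{T,s}_u<x^{T,s}_v\big)\Big\}\le\frac12+C\Big(\frac{|u-v|}{\rho}\Big)^c.$$

*Consequently, $\liminf_{N\to\infty}\mathbb E\operatorname{dis}(T)>0$.*

**5. Relation to the Empirical Analysis.** Figure 3 of [6] records how many edges the UMST removes. In our model the fraction tends to $\frac12-\frac1{2k}$, against $\frac12$ for a tree. Figure 5 of [6] shows few inversions for the UMST and many for the MST. Theorems 3.3 and 4.3 establish this contrast on the random grid, for every fixed odd $k\geq 3$, however large. We make no claim about natural images, whose weights are correlated and whose objects are absent from our model.

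**6. Conclusions and Perspectives.** On a randomly weighted grid, we have shown that the few edges created by rounding change the behaviour of the algorithm. With them, the limiting order is correct and the loss is bounded in terms of $k$. Without them, the order is wrong and the loss is a power of $N$.

Three questions remain. (1) Does section 3 extend to even $k$, where the critical value separates two levels? (2) What is the true exponent between $a$ and $A$? (3) How fast may $k$ grow in theorem 3.3? For $k\gg N^4$ there are no ties with high probability, and the ordering fails. Results on homogenization in high contrast [3] may help with smaller powers of $N$.

**Appendix A. Proof of lemma 3.1.** Call an edge *heavy* if its level exceeds $(k-1)/2$, and *light* if its level is below $(k-1)/2$. Each type has probability $\frac12-\frac1{2k}$. In this appendix, distances are in the maximum norm, and $B(e,r)$ is the ball of radius $r$ about a fixed end of $e$.

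Let $\mathcal A(e,r)$ be the event that no heavy path, and no dual path of light edges, comes within distance $r+2$ of $e$ and has diameter at least $r/4$. By (P2) and a union bound,

$$\mathbb P\big(\mathcal A(e,r)^c\big)\le k^C\exp(-r/k^C). \tag{3}$$

**Lemma A.1.** *Let $8\le r\le N/3$ and suppose that $\mathcal A(e,r)$ holds. Then the ends of $e$ are joined in $U_k$ within $B(e,2r)$. If also $B(e,2r)\subset V$, then $e\in U_k$ if and only if $e\in\hat U_k$.*

*Proof.* Let $B=B(e,r)\cap V$. Call a side of this rectangle *inner* if it is not on the border of $V$. At least one horizontal side and one vertical side are inner. Along each inner side, take the strip of $B$ of width $\lfloor r/2\rfloor$. No light dual path crosses it the short way, so a path of non-light edges crosses it the long way. The union $K$ of these crossings is connected. Every path in $V$ from an end of $e$ to $V\setminus B$ meets $K$ before leaving $B$.

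Since $U_k$ is connected, it joins each end of $e$ to $K$ within $B$. If an edge of $K$ is missing from $U_k$, then by (U1) its ends lie in one heavy component. That component is connected in $U_k$ by (U2), and it lies in $B(e,2r)$. This proves the first claim.

For the second, suppose that the ends of $e$ are joined in $\mathbb Z^2$ by a path of higher level. If $e$ is not light, the path is heavy and stays in $B(e,2r)$. If $e$ is light, a path leaving $B$ can be rerouted along $K$. In both cases there is such a path inside $V$. ∎

Part (b) follows from (3) with $r=\lfloor\sqrt N/3\rfloor$ and the Borel–Cantelli lemma.

For (a), let $r_e$ be the least $r\in[8,N/3]$ for which $\mathcal A(e,r)$ holds, and let $r_e=N$ if there is none. By (3), $\mathbb Er_e^{14}\le k^C$. Choose a simple path $P_e\subset U_k$ in $B(e,2r_e)$ joining the ends of $e$. It has $|P_e|\le Cr_e^2$ edges. Put $m(e')=\sum_{e:\,e'\in P_e}|P_e|^{1/2}$. Two applications of Hölder's inequality give

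$$\sum_{e\in G}|\nabla f(e)|^{3/2}\le\sum_{e'\in U_k}m(e')|\nabla f(e')|^{3/2}\le\Big(\sum_{e'}m(e')^4\Big)^{1/4}\mathcal E_{U_k}(f)^{3/4}.$$

Let $r$ be the largest $r_e$ with $e'\in P_e$. At most $Cr^2$ edges contribute to $m(e')$, so $m(e')\le Cr^3$. Hence

$$\sum_{e'}m(e')^4\le C\sum_e|P_e|\,r_e^{12}\le C\sum_er_e^{14}.$$

Thus (2) holds with $\Lambda^6=Cn^{-1}\sum_er_e^{14}$. ∎

**Appendix B. Proof of proposition 3.2.** Let $q(p)$ be the probability that the ends of $e$ are not joined in $\mathbb Z^2\setminus\{e\}$ at parameter $p$. When they are not joined, one of their clusters is almost surely finite by (P1). The ends of the dual edge are then joined by a closed dual path avoiding that edge. The primal and dual connections cannot both occur. Hence $q(p)+q(1-p)=1$, and $q(1)=0$. Conditioning on the level of $e$,

$$\mathbb P(e\in\hat U_k)=\frac1k\sum_{j=0}^{k-1}q(j/k)=\frac1k\sum_{j=0}^{k}q(j/k)=\frac{k+1}{2k}.$$

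The grid has $(2+o(1))n$ edges. The ergodic theorem and lemma 3.1(b) complete the proof. ∎

**Appendix C. Proof of theorem 3.3.** Regard functions on $V$ as elements of $L^2(\Omega)$, constant on pixels. Let $g_N$ be the pseudoinverse of $L_H$. Then

$$x^{H,s}_v=n\big(g_N(s,s)-g_N(s,v)\big).$$

It suffices to show that $g_N\to\Gamma/\sigma$ in $L^2(\Omega\times\Omega)$, in probability, for a constant $\sigma>0$ depending on $H$. Indeed, $\Gamma(z,\cdot)$ is analytic and nonconstant away from $z$, so $\Gamma(z,y)\ne\Gamma(z,y')$ almost surely.

Let $K_N$ and $K$ be the operators with kernels $g_N$ and $\Gamma$. Thus $K_Nf$ minimizes $\mathcal E_H(u)-2\int uf$ over the mean-zero functions on $V$. Likewise $Kf$ minimizes $\int|\nabla u|^2-2\int uf$ over the mean-zero functions in $H^1(\Omega)$.

*Step 1: compactness.* Let $\Pi_m$ average over the $m^2$ equal subsquares of $\Omega$, where $m\le N$. Let $\tilde u$ interpolate $u$ bilinearly between pixel centres, extended constantly to the border. By (2),

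$$\|\nabla\tilde u\|_{L^{3/2}}\le C\Lambda\,\mathcal E_H(u)^{1/2},\qquad\|\tilde u-u\|_{L^2}\le C\Lambda N^{-2/3}\mathcal E_H(u)^{1/2}.$$

The Sobolev–Poincaré inequality on each subsquare now gives

$$\|u-\Pi_mu\|_{L^2}\le C\Lambda m^{-2/3}\mathcal E_H(u)^{1/2}. \tag{4}$$

So, when $\Lambda$ is bounded, mean-zero functions of bounded energy are precompact in $L^2$. By the min-max principle, the $j$th largest eigenvalue of $K_N$ is at most $C\Lambda^2j^{-2/3}$.

*Step 2: correctors.* Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and let $\tau_v$ be the shift of the configuration $\omega$ by $v$. Let $a_i$ be the weight of the edge $\{0,\mathbf e_i\}$ in the infinite version of $H$. This version is $\hat U_k$ when $H=U_k$, and missing edges have weight zero.

For pairs of random variables, set $\langle F,F'\rangle=\mathbb E\sum_ia_iF_iF'_i$. For bounded $\psi$, set $D_i\psi=\psi\circ\tau_{\mathbf e_i}-\psi$. Let $F^j$ be the projection of the constant pair $\mathbf e_j$ on the orthogonal complement of all the $D\psi$. The symmetries of the lattice give $\langle F^i,F^j\rangle=\sigma\delta_{ij}$ for some $\sigma\ge0$. By orthogonality, the square-integrable flux $J^j_i=a_iF^j_i$ satisfies

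$$\sum_i\big(J^j_i-J^j_i\circ\tau_{-\mathbf e_i}\big)=0,\qquad\mathbb EJ_i^j=\sigma\delta_{ij}. \tag{5}$$

We use the ergodic theorem in the following form. For integrable $X$, almost surely, $n^{-1}\sum_v\varphi(v/N)X(\tau_v\omega)\to\mathbb EX\int\varphi$ for every continuous $\varphi$ on $\bar\Omega$. Only countably many $X$ occur below. Fix a configuration for which these limits and lemma 3.1(b) hold, and a sequence $N\to\infty$ along which $\Lambda$ is bounded. By Fatou's lemma, such sequences almost surely exist.

*Step 3: upper bound on the energy.* Given a rational $\eta>0$, choose bounded $\psi^j$ such that $\mathbf e_j+D\psi^j$ is within $\eta$ of $F^j$. For $\varphi$ smooth on $\bar\Omega$, put

$$u_N(v)=\varphi(v/N)+N^{-1}\sum_j\partial_j\varphi(v/N)\,\psi^j(\tau_v\omega).$$

Then $u_N\to\varphi$ uniformly, and

$$N\big(u_N(v+\mathbf e_i)-u_N(v)\big)=\sum_j\partial_j\varphi(v/N)\big(\delta_{ij}+D_i\psi^j(\tau_v\omega)\big)+O(1/N).$$

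The $o(n)$ edges near the border contribute $o(1)$ to the energy. Therefore

$$\limsup\mathcal E_H(u_N)\le(\sqrt\sigma+2\eta)^2\int|\nabla\varphi|^2. \tag{6}$$

Taking $\varphi$ nonconstant, $m=1$ in (4) and $\eta\to0$ shows that $\sigma>0$.

*Step 4: lower bound on the energy.* Now let $u_N\to u$ in $L^2$ be any convergent sequence, and let $\phi=(\phi_1,\phi_2)$ be smooth with compact support in $\Omega$. On the edge $e=(v,v+\mathbf e_i)$, put

$$\Phi(e)=N^{-1}\sum_j\phi_j(v/N)F^j_i(\tau_v\omega).$$

Expanding a square,

$$\mathcal E_H(u_N)\ge2\sum_{e\in H}w_e\Phi(e)\nabla u_N(e)-\sum_{e\in H}w_e\Phi(e)^2.$$

The last sum tends to $\sigma\int|\phi|^2$. By summation by parts and (5), the first sum equals

$$-\frac1n\sum_{v,i,j}u_N(v)\,\partial_i\phi_j(v/N)\,J^j_i(\tau_{v-\mathbf e_i}\omega)+o(1).$$

This tends to $-\sigma\int u\operatorname{div}\phi$, because the fluxes converge weakly in $L^2$ to their means. Taking the supremum over $\phi$,

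$$\liminf\mathcal E_H(u_N)\ge\sigma\int|\nabla u|^2, \tag{7}$$

where the right side is infinite if $u\notin H^1$.

*Step 5: conclusion.* Let $f_N\to f$ weakly in $L^2$. By (4), the functions $K_Nf_N$ have bounded energy and are precompact. By (6) and (7), each limit point minimizes $\sigma\int|\nabla u|^2-2\int uf$. So $K_Nf_N\to Kf/\sigma$ strongly. As $K$ is compact, $K_N\to K/\sigma$ in operator norm.

The singular values of the difference are $O(j^{-2/3})$, uniformly in $N$, and this bound is square summable. Hence the convergence holds in Hilbert–Schmidt norm, which is the $L^2$ norm of the kernel. We have proved this almost surely along every sequence with bounded $\Lambda$. Since $\Lambda$ is tight, convergence in probability follows. ∎

**Appendix D. Proof of theorem 3.4.** Let $H$ have weights in $[1,2]$ and satisfy (2). We show that $\operatorname{loss}(H,s)\le C\Lambda^4$ for every seed. The theorem then follows from lemma 3.1. We may assume that $N$ is large.

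Let $t$ be the minimum of $x=x^{H,s}$ over the vertices at maximum-norm distance at least $N/4$ from $s$. Put $f=\max\{x-t,0\}$ and $M=\sum_vf_v$. Since $f_s=0$,

$$\mathcal E_H(f)\le f^{t}L_Hx=M.$$

There is a square $Q$ of side at least $cN$ whose vertices, and their neighbours, are all at distance at least $N/4$ from $s$. On $Q$ we have $L_Hf=1$. By the maximum principle, $f$ dominates the solution $y$ of $L_Hy=1$ on $Q$ that vanishes off $Q$. Also $\sum y\ge(\sum\varphi)^2/\mathcal E_H(\varphi)$ for every nonzero $\varphi$ supported in $Q$. A tent function gives

$$M\ge cn^2. \tag{8}$$

Let $\mu$ be a median of $f$, and let $D=\sum_v|f_v-\mu|$. A descending path from the vertex defining $t$ to the seed lies in $\{f=0\}$. It meets at least $N/4$ rows or at least $N/4$ columns, say rows.

Fix $0<\eta\le1$. In each of these rows, choose a segment of $\lceil\eta N\rceil$ vertices containing a zero of $f$. For each $v$ in the segment, $\mu$ is at most $|f_v-\mu|$ plus the variation of $f$ along the segment. Average over $v$ and sum over the rows. The segments have at most $\eta n$ edges in all, so Hölder's inequality and (2) give

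$$\frac N4\,\mu\le\frac D{\eta N}+\eta^{1/3}\Lambda N\sqrt M.$$

By (8),

$$M\le D+n\mu\le5D/\eta+C\eta^{1/3}\Lambda M.$$

Choosing $\eta=(2C\Lambda)^{-3}$ yields $D\ge cM/\Lambda^3$. On the other hand, (2) and (8) give

$$\sum_{e\in G}|\nabla f(e)|\le C\Lambda N\sqrt M\le C\Lambda M/N.$$

By the co-area formula, some threshold $S$ of $f$, and hence of $x$, has

$$h(S)\le\frac2D\sum_{e\in G}|\nabla f(e)|\le\frac{C\Lambda^4}N.$$

Since $h_G\ge1/N$, the claim follows. ∎

**Appendix E. Proofs of theorem 4.1 and corollary 4.2.** Write $U=U_k$, and call $e$ *open* if $\omega_e>1/2$, *closed* otherwise.

*Step 1: contours.* Let $S$ be connected in $U$, and let $W$ be a component of $V\setminus S$ in the grid. Both $W$ and its complement are connected in the grid. So the edges leaving $W$ form a simple cycle $\gamma$ of the dual graph, possibly through the outer face. We call $\gamma$ a *contour*. Each of its edges has an end in $S$, and all of $S$ lies on one side of it.

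**Lemma E.1.** *No dual path of edges outside $U$ joins two distinct vertices of $\gamma$ while running otherwise strictly on the side of $S$.*

*Proof.* Such a path divides that side into two regions. Each region borders an edge of $\gamma$, and so contains a vertex of $S$. No edge of $U$ joins the two regions, which contradicts the connectivity of $S$. ∎

*Step 2: a local obstacle to straight contours.*

**Lemma E.2.** *There are an integer $\rho_0$ and constants $c_0,c_1>0$ with the following property. For $y\in\mathbb Z^2$ and integer $\rho_0\le\rho\le c_1k^{1/4}$, there is an event $\mathcal H(y,\rho)$ of probability at least $c_0$, determined by the edges of the square $Q$ of half-side $40\rho$ centred at $y$. Suppose that it holds and that $Q$ is in the interior of the grid. Let $\lambda$ be a line with slope in $[-1,1]$ passing within $\rho$ of $y$. Then no arc of a contour stays within $\rho$ of $\lambda$ and joins the two vertical lines at distance $35\rho$ from $y$.*

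The same holds with the two axes exchanged.

*Proof.* Use coordinates $(X,Y)$ with origin $y$ and unit $\rho$. Let $Z$ be the polygonal line through

$$(-6,-30),\ (-6,30),\ (0,30),\ (0,-30),\ (6,-30),\ (6,30).$$

With distances in the maximum norm, let $\mathcal H(y,\rho)$ require the following.

1. A closed dual path within distance $1/2$ of $Z$ joins points within $1/2$ of its two ends.
2. An open circuit surrounds $Z$ at distance between $1$ and $2$.
3. No two edges of $Q$ have the same level.

The first two conditions involve disjoint sets of edges, and each has probability bounded below by (P1). The third fails with probability at most $C\rho^4/k$. This gives $c_0$ and $c_1$.

Let $T_Q$ be the MST of $Q$ for the variables $\omega_e$. The edges of $Q$ outside $T_Q$ form the minimum spanning tree of the dual of $Q$. They therefore join the ends of the path in condition 1 inside its closed dual cluster. Call this simple dual path $\pi$. By condition 2, it stays within distance $2$ of $Z$. The ends of each edge of $\pi$ are joined in $T_Q$ by edges with larger $\omega$, and these have higher level by condition 3. So no edge of $\pi$ is in $U$.

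Having to follow the bends of $Z$, the path $\pi$ visits in order four points with $|X|\le8$ and with $Y\le-20$, $Y\ge20$, $Y\le-20$, $Y\ge20$. Suppose that an arc as in the statement exists. It contains a left-right crosscut $\gamma'$ of the rectangle $[-35,35]\times[-40,40]$, lying in $\{|Y|\le|X|+3\}$. The four points are alternately below and above $\gamma'$. So $\pi$ makes one excursion from $\gamma'$ back to $\gamma'$ above it, and another below it. One of the two leaves $\gamma'$ on the side of $S$. Following it until it next meets the contour contradicts lemma E.1. ∎

*Step 3: good scales.* Let $M$ be a large perfect square, fixed below. Put $\ell_j=\rho_0M^j$ and $\rho_j=2\ell_j/\sqrt M$. Let $J$ be the largest integer with

$$R:=\ell_J\le\min\{c_1k^{1/4},N^{1/4}\}.$$

If $J<1$, then $\min\{k,N\}$ is bounded and the theorem is trivial. Otherwise put $\kappa=(1+1/M)^{J/2}$. Then $c\min\{k,N\}^a\le\kappa\le N^{1/10}$, with $a=\log(1+1/M)/(8\log M)$.

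For $1\le j\le J$ and $z\in\mathbb Z^2$, say that $j$ is *good at* $z$ if the following holds for every segment of length $\ell_j$ inside the disc of radius $3\ell_j$ about $z$. For each of the two orientations, $\mathcal H(y,\rho_j)$ occurs at some lattice point $y$ such that

- $y$ is within $\rho_j$ of the segment and at least $\ell_j/4$ from both of its ends;
- the square of $y$ lies in the annulus $5\ell_{j-1}<|\cdot-z|<5\ell_j$.

Rounding the ends to a mesh $\rho_j/4$ leaves at most $CM^2$ segments. Along the middle third of each, take lattice points spaced about $200\rho_j$ apart. Their squares are disjoint, and at most one meets the inner disc. Hence $j$ fails to be good with probability at most $CM^2(1-c_0)^{c\sqrt M}$, which is below $M^{-10}$ for large $M$.

The annuli are disjoint, so different scales are independent. Thus more than $J/2$ scales fail at $z$ with probability at most $2^JM^{-5J}$.

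Tile the plane by cells of side $R$. A cell is *good* if every lattice point within $2R$ of it has at least $J/2$ good scales. A cell is bad with probability at most

$$CR^22^JM^{-5J}\le C\rho_0^2M^{-2}.$$

Its state depends only on edges within $CR$ of it. There are at most $C^\nu$ connected sets of $\nu$ cells containing a given cell. If half the cells of such a set are bad, then $c\nu$ cells with independent states are bad. We can therefore fix $M$ so that the following holds with probability tending to $1$, uniformly in $k$:

(∗) In every connected set of at least $N^{1/5}$ cells meeting the grid, at least half the cells are good.

*Step 4: contours are long.* Assume (∗) and that $N$ is large. Let $\alpha$ be an arc of a contour, of diameter $D\ge\sqrt N/2$, at distance at least $\sqrt N$ from the border. We claim that

$$\operatorname{length}(\alpha)\ge c\kappa D. \tag{9}$$

A *$j$-arc* is a subarc followed from its starting point until it first reaches distance $\ell_j$ from that point. For $j\ge1$, cut a $j$-arc from $p$ to $p'$ greedily into consecutive $(j-1)$-arcs, its *children*, and a remainder. The triangle inequality shows that there are at least $M$ children. If there are exactly $M$, then every point $q$ of the arc satisfies

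$$|p-q|+|q-p'|\le(1+3/M)\ell_j.$$

The arc then stays within $\rho_j$ of the line $pp'$. By lemma E.2, this is impossible if $j$ is good at a lattice point within distance $1$ of the arc.

Take a $J$-arc starting in a good cell, and subdivide it down to $0$-arcs. Each $0$-arc has at least $J/2$ ancestors with $M+1$ or more children, by goodness at the lattice point nearest its start. A descent through uniformly chosen children thus reaches any given $0$-arc with probability at most $1/(\kappa M^J)$. So there are at least $\kappa M^J$ of them, and the $J$-arc has length at least $\kappa R$.

The arc $\alpha$ meets at least $D/(2R)\ge N^{1/5}$ cells, and at least half of them are good. In each good one, it contains the start of a $J$-arc running in one of the two directions. These $J$-arcs overlap boundedly, since each stays within $R$ of its cell. This proves (9).

*Step 5: from length to ratio.* Let $W$ and $\gamma$ be as in step 1, and let $m=\min\{|W|,n-|W|\}$. We show that

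$$\operatorname{length}(\gamma)\ge c\kappa m/N, \tag{10}$$

where the length counts the edges of $\gamma$. If $m\le n/\kappa^2$, this follows from the bound $\sqrt m$ on the size of a cut.

Otherwise $m>N^{9/5}$. Let $V'$ be the subsquare obtained by deleting $2\lceil\sqrt N\rceil$ layers along the border. Both $W$ and its complement have at least $m/2$ vertices in $V'$. If each contains a full row of $V'$, then every column of $V'$ meets both sets. If one of them contains no full row, then every row that meets it meets both sets. In either case, $\gamma$ crosses at least $m/(2N)$ parallel lines inside $V'$.

Consider the maximal arcs of $\gamma$ that stay at distance at least $\sqrt N$ from the border and enter $V'$. Each has diameter at least $\sqrt N/2$, since it either runs out to that distance or is all of $\gamma$. Their diameters sum to at least $m/(4N)$. Now (9) gives (10).

Finally, sum (10) over the components $W$ of $V\setminus S$. If one has more than $n/2$ vertices, its value of $m$ is at least $|S|$. If none does, the values of $m$ sum to $n-|S|$. Hence $h(S)\ge c\kappa/N$, and theorem 4.1 follows from $h_G\le6/N$. ∎

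*Proof of corollary 4.2.* Thresholds of $x^{H,s}$ are connected in $H$. Together with theorems 3.4 and 4.1, this gives (a) and the statement on $T$.

By Kirchhoff's theorem [14, Chapter 4], the current of (1) on $G^{(p)}$ is an average of the currents on spanning trees, each tree being weighted by the product of its edge weights. As $p\to\infty$, this average concentrates on $T$. The current of $T$ is nonzero on each of its edges. So, for large $p$, the solution on $G^{(p)}$ increases along every edge of $T$ leading away from the seed. Its thresholds are then connected in $T$, and theorem 4.1 applies. ∎

**Appendix F. Proof of theorem 4.3.** We may assume that $|u-v|\le\rho/10$. Let $Q$ consist of the lattice points within maximum-norm distance $\rho/3$ of the midpoint of $u$ and $v$. Then $Q\subset V$ and $s\notin Q$.

Let $\mathcal C$ be the event that $Q$ contains three nested circuits around $u$ and $v$: an open circuit $O_1$, then a closed dual circuit, then an open circuit $O_2$. Applying (P1) in disjoint annuli gives

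$$\mathbb P(\mathcal C^c)\le C(|u-v|/\rho)^c.$$

Suppose that $\mathcal C$ holds. Let $W$ be the set of vertices enclosed by $O_2$ and not joined to it by an open path. Let $T_Q$ be the MST of $Q$. We claim that $T$ and $T_Q$ have the same edges incident with $W$. Indeed, if such an edge is open, every path of heavier edges joining its ends stays in $W$. If it is closed, such a path can be rerouted along $O_2$ to stay in $Q$. The claim follows from (U1).

The open cluster of $O_1$ lies in $W$ and is connected in $T$ by (U2). Let $W_0$ be the component of $T[W]$ that contains it. Both $u$ and $v$ lie in $W_0$, since their tree paths to $O_1$ stay inside $O_1$ until they reach it. Every edge of $T$ leaving $W_0$ ends in the open cluster of $O_2$, which is connected in $T$. So exactly one edge of $T$ leaves $W_0$. It is also the only edge of $T_Q$ that does so.

On a tree, the solution of (1) increases across an edge $e$ by $n_e/w_e$, where $n_e$ counts the vertices that $e$ separates from the seed. For any seed outside $W_0$, the difference $x_u-x_v$ is therefore determined by $W_0$, its weights and its exit edge. Hence, on $\mathcal C$,

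$$x^{T,s}_u-x^{T,s}_v=x^{T_Q,s'}_u-x^{T_Q,s'}_v\qquad\text{for every $s'$ on the border of }Q.$$

The reflection $z\mapsto u+v-z$ preserves $Q$, the law of its weights and the event $\mathcal C$, and it exchanges $u$ and $v$. So, on $\mathcal C$, the two signs of the difference are equally likely. This proves the inequality.

For the last claim, fix a small $\eta>0$ and take $z,y,y'$ as in theorem 3.3. With probability at least $\eta^4$, we have $|y-y'|\le\eta^2$ while $y$ is at distance at least $\eta$ from $z$ and from the border. For such points and large $N$, the sign given by $T$ agrees with the sign given by $\Gamma$ with probability at most $3/4$. By theorem 3.3, the sign given by $G$ agrees with that of $\Gamma$ with probability tending to $1$. Therefore $\liminf\mathbb E\operatorname{dis}(T)\ge\eta^4/4$. ∎
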